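\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem*{defin*}{Definition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Hq}{\mathsf{H}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title[Gaussian states in random interferometers]{Entanglement thresholds and a bound entangled phase for Gaussian states in random interferometers}
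\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We send a Gaussian state of many modes through a Haar-random passive interferometer and give fixed fractions of the output modes to two parties. For inputs whose covariance matrices are bounded, converge in moments and have no outliers, we determine the limiting noise thresholds for separability, $k$-extendability and positivity of the partial transpose (PPT). All of them follow from one variational formula for a $4\times4$ matrix. The formula reveals a bound entangled phase. Suppose that a fraction of the input modes, smaller than the share of either party, is squeezed vacuum, that the other modes are thermal, and that no mode is discarded. For nonzero squeezing below an explicit sharp threshold, the output is with high probability PPT, not $2$-extendable, and asymptotically perfectly distinguishable from all separable states. Pure inputs with bounded squeezing behave differently. Their marginals have an explicit separability threshold which coincides with the PPT threshold, in contrast with random induced states in finite dimension.

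\medskip
\noindent\textbf{Keywords.} Gaussian states, bound entanglement, extendability, random matrices, operator-valued free probability.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 81P40, 60B20, 46L54.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random states are a major source of examples in entanglement theory. Take a random pure state of $\mathbb C^d\otimes\mathbb C^d\otimes\mathbb C^s$ and trace out the last factor. The result has positive partial transpose (PPT) once $s$ exceeds about $4d^2$ \cite{Aub12}. It becomes separable only when $s$ is of order $d^3$, up to logarithms \cite{ASY14}. Between the two thresholds the typical state is PPT and entangled. We call such states \emph{bound entangled}.

Much less is known for Gaussian states of bosonic modes. Bound entangled Gaussian states exist \cite{WW01}, and four-mode optical circuits with carefully chosen parameters produce them \cite{DSH11,MWJZ19}. Lepp\"aj\"arvi, Nechita and Sengupta \cite{LNS24} asked how entangled a typical Gaussian state of many modes is. They introduced an ensemble of covariance matrices invariant under the ortho-symplectic group $\K(2N)=\mathsf{Sp}(2N)\cap\mathsf O(2N)$, the group of passive interferometers, and analysed its spectrum and partial transpose with free probability. Separability and extendability are decided by semidefinite programs, which they studied numerically.

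We compute the limiting values of these semidefinite programs for a general class of ensembles with the same invariance.

\begin{defin*}
Let $V_N$ be the covariance matrix of an $N$-mode Gaussian state, called the \emph{input}, and let $O$ be Haar distributed on $\K(2N)$. Party $A$ receives the first $n_A$ modes of $OV_NO^\top$, party $B$ receives the next $n_B$ modes, and the rest is discarded. The resulting centred Gaussian state $\rho_N$, with covariance matrix $S_N$, is a \emph{random interferometer state}.
\end{defin*}

We let $n_A/N\to\alpha>0$ and $n_B/N\to\beta>0$. The following statements hold \emph{with high probability}, that is, with probability tending to one as $N\to\infty$.
\begin{itemize}
\item For bounded inputs which converge in moments and have no outliers, a single function $\Lambda$ on the unit disc decides \emph{PPT}, \emph{$k$-extendability} and \emph{separability}, except at critical parameters. It also gives the noise needed to reach each property (Theorem~\ref{thm:main}).
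\item Whenever this function predicts entanglement, the \emph{trace distance} from $\rho_N$ to the set of all separable states, Gaussian or not, tends to its maximal value (Theorem~\ref{thm:main}).
\item For \emph{pure inputs} with bounded squeezing and any nontrivial limiting squeezing profile, the PPT and separability thresholds are explicit and equal (Theorem~\ref{thm:pure}).
\item \emph{Squeezed vacuum mixed with thermal light} has a bound entangled phase. Let a fraction $f<\min(\alpha,\beta)$ of the input modes have squeezing $r>0$, let the others have covariance $\nu I_2$ with $\nu>1$, and let $\alpha+\beta=1$. The output is not $2$-extendable. It is PPT if
\[
\tanh^2r<\Big(\frac{\nu-1}{\nu+1}\Big)^2\max_{0\le u\le\min(\alpha,\beta)-f}\frac{u(\alpha-f-u)(\beta-f-u)}{(f+u)(\alpha+u)(\beta+u)},
\]
and it is not PPT if the reverse strict inequality holds (Theorem~\ref{thm:mixed}).
\item In the same model, for any $\alpha_0>f$ and small enough $r>0$, the output is bound entangled across \emph{all} bipartitions with at least $\alpha_0N$ modes on each side (Theorem~\ref{thm:allcuts}).
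\end{itemize}

The last two results show that Gaussian bound entanglement needs no tuning of the interferometer. It also survives arbitrarily hot thermal inputs, and perturbations whose size does not depend on $N$.

The proof replaces each semidefinite program by a family of eigenvalue problems indexed by a disc. In the limit, these concern sums of two operators which are free over a small algebra, and we compute the bottom of the spectrum. The resulting formula is in the spirit of Lehner's formula for norms of free operators \cite{Leh99}.

Section~\ref{sec:gauss} contains the deterministic tools and discusses earlier work. Section~\ref{sec:model} constructs the free model, and Section~\ref{sec:limit} proves the general formula. Sections~\ref{sec:pure} and~\ref{sec:mixed} apply it to pure and to mixed inputs.

\section{Gaussian states and their entanglement}\label{sec:gauss}

Let $J_{2n}=\big[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big]^{\oplus n}$ and $\Sigma=\ii J_{2n}$. The quadratures satisfy $[\mathsf r_a,\mathsf r_b]=\Sigma_{ab}$, and the vacuum has covariance matrix $I$. A \emph{quantum covariance matrix} is thus a real symmetric matrix $S\ge\Sigma$. On $n_A+n_B$ modes we write $\Sigma_A=\ii J_{2n_A}\oplus0$ and $\Sigma_B=0\oplus\ii J_{2n_B}$. The notation $T>0$ means that $T$ is positive and invertible.

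\subsection{Entanglement criteria}

A state is \emph{$k$-extendable} if it is the $AB_1$ marginal of a state on $AB_1\cdots B_k$ which is invariant under permutations of the $B_j$. We use ``$\infty$-extendable'' for ``separable'', with $1/\infty=0$.

\begin{known}[\cite{Sim00,WW01,LSA18,LKAW19}]\label{thm:A}
Let $\rho$ have covariance matrix $S$ and let $2\le k\le\infty$. If $\rho$ is $k$-extendable, there is a real matrix $\Delta\ge\ii J_{2n_B}$ with
\begin{equation}\label{eq:ext}
S\ge\Sigma_A+\tfrac1k\Sigma_B+\big(1-\tfrac1k\big)(0\oplus\Delta).
\end{equation}
For Gaussian $\rho$ the converse holds, and $\rho$ is PPT if and only if $S\ge\Sigma_A-\Sigma_B$.
\end{known}

For $z\in\mathbb C$ put
\[
X_z=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{bmatrix},\qquad L_z(S)=S\otimes I_2-\Sigma_A\otimes X_1-\Sigma_B\otimes X_z .
\]
The function $z\mapsto\lambda_{\min}(L_z(S))$ is concave and $1$-Lipschitz. The PPT condition reads $L_{-1}(S)\ge0$. Let $D_k$ be the closed disc with centre $1/k$ and radius $1-1/k$, so that $D_\infty$ is the unit disc.

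The next lemma eliminates $\Delta$ from \eqref{eq:ext}. Its proof, duality followed by Jordan's lemma, comes from the theory of Riesz interpolation in operator systems; compare \cite{Kav12,FKPT14}.

\begin{lemma}\label{lem:disc}
Condition \eqref{eq:ext} holds for some real $\Delta\ge\ii J_{2n_B}$ if and only if $L_z(S)\ge0$ for all $z\in D_k$.
\end{lemma}
\begin{proof}
Put $a=\Sigma_A+\frac1k\Sigma_B$ and $b=(1-\frac1k)\Sigma_B$. Both are purely imaginary. We first show that \eqref{eq:ext} is equivalent to
\begin{equation}\label{eq:split}
S=T_1+T_2\quad\text{for some Hermitian }T_1\ge\pm a,\ T_2\ge\pm b.
\end{equation}
Given $\Delta$, take $T_2=(1-\frac1k)(0\oplus\Delta)$ and use complex conjugation. Given \eqref{eq:split}, replace $T_1,T_2$ by their real parts and define $\Delta'$ by $\langle y,\Delta'y\rangle=\inf_x\langle x\oplus y,T_2(x\oplus y)\rangle$. Then $\Delta'$ is real and $T_2\ge0\oplus\Delta'\ge b$, which gives \eqref{eq:ext}.

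For $z=\frac1k+(1-\frac1k)w$ we have $L_z(S)=S\otimes I-a\otimes X_1-b\otimes X_w$. Hence \eqref{eq:split} implies $L_z(S)\ge0$ for $|w|\le1$.

Suppose that \eqref{eq:split} fails. The sums $T_1+T_2$ form a closed convex set which is stable under adding positive matrices. So there is a matrix $Z\ge0$ with $\Tr ZS<\inf\Tr Z(T_1+T_2)$. Since $T_1,T_2\ge0$, we may take $Z>0$. Let $R=Z^{1/2}$ and choose $T_1=R^{-1}|RaR|R^{-1}$ and $T_2=R^{-1}|RbR|R^{-1}$. We obtain Hermitian unitaries $U,W$ with
\[
\Tr R(SR-aRU-bRW)<0 .
\]
Thus $S\otimes I-a\otimes U^\top-b\otimes W^\top$ is not positive. By Jordan's lemma, $(U^\top,W^\top)$ is unitarily equivalent to a direct sum of pairs $(X_1,X_w)$ with $|w|=1$ and of pairs of signs. Each pair of signs is a summand of $(X_1,X_1)$ or $(X_1,X_{-1})$. Therefore $L_z(S)\not\ge0$ for some $z\in\partial D_k$.
\end{proof}

\subsection{Distance to the separable states}

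We say that a state $\rho$, depending on $N$, is \emph{far from separable} if there is a projection $\Pi$ such that
\begin{equation}\label{eq:far}
\Tr\rho\Pi\ge1-\frac1{cN},\qquad\Tr\sigma\Pi\le e^{-cN}\quad\text{for all separable }\sigma,
\end{equation}
where $c>0$ does not depend on $N$. The distance from $\rho$ to the separable states in trace norm then tends to $2$.

\begin{prop}\label{prop:far}
Let $\rho$ be a centred Gaussian state on at most $N$ modes with $\|S\|\le C$. Suppose that, for some $k<\infty$ and $z\in D_k$, the matrix $L_z(S)$ has at least $\epsilon N$ eigenvalues in $(-\infty,-\epsilon]$. Then \eqref{eq:far} holds with $c=c(k,\epsilon,C)>0$.
\end{prop}
\begin{proof}
Constants below depend only on $k,\epsilon,C$. For a complex symmetric matrix $Z$ let $\Hq(Z)=2\sum Z_{ab}\mathsf r_a\mathsf r_b$. On real matrices this map preserves order. For real $Z\ge0$, the mean of $\Hq(Z)$ in a state with covariance $S'$ is at least $\Tr ZS'$, with equality for centred states.

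\emph{A witness.} Let $R$ be the spectral projection of $L_z(S)$ for $(-\infty,-\epsilon]$. Let $Z_0$ be the real part of its partial trace over $\mathbb C^2$, so that $0\le Z_0\le2$. If $S'$ is the covariance matrix of a $k$-extendable state, Theorem~\ref{thm:A} and Lemma~\ref{lem:disc} give
\[
\Tr Z_0(S'-S)=\Tr R\big(L_z(S')-L_z(S)\big)\ge\epsilon^2N.
\]
Put $Z=Z_0+\frac{\epsilon^2}{4C}I$, $e_0=\Tr ZS=O(N)$ and $\eta=\epsilon^2/2$. Then $\Tr ZS'\ge e_0+\eta N$. On the modes $AB_1\cdots B_k$, let $Z_j$ be the copy of $Z$ supported on $AB_j$. Symmetrising a state over the $B_j$ shows that, on Schwartz vectors,
\begin{equation}\label{eq:ground}
\Hq(Z_1+\dots+Z_k)\ge k(e_0+\eta N).
\end{equation}

\emph{An exponential bound.} Let $M_j(t)=e^{-t\Hq(Z_j)}$. By Williamson's theorem this is, up to a Gaussian unitary, a product of harmonic oscillator semigroups. It is therefore a differentiable semigroup on Schwartz space, and the commutation relations give $M_j(t)\,\mathsf r=(e^{4\ii tJZ_j}\mathsf r)M_j(t)$.

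For a Schwartz vector $\xi$ let $\xi(t)=M_1(t)\cdots M_k(t)\xi$. Differentiating and moving each generator to the left gives $\xi'(t)=-\Hq(Q(t))\xi(t)$, where $Q(t)$ is complex symmetric and $\|Q(t)-\sum_jZ_j\|=O(t)$. Since $\sum_jZ_j\ge\epsilon^2/(4C)$, we have $\operatorname{Re}Q(t)\ge(1-C't)\sum_jZ_j$ for small $t$. By \eqref{eq:ground},
\[
\frac{\dd}{\dd t}\|\xi(t)\|^2\le-2(1-C't)\,k(e_0+\eta N)\,\|\xi(t)\|^2 .
\]
Fix a small constant $t>0$. Then $\|M_1(t)\cdots M_k(t)\|\le\exp[-kt(e_0+2\eta N/3)]$.

For unit vectors $\varphi$ of $A$ and $\chi$ of $B$, consider the positive operator $M_\chi=\langle\chi|e^{-t\Hq(Z)}|\chi\rangle$ on $A$. We have
\[
\langle\varphi,M_\chi\varphi\rangle^k\le\langle\varphi,M_\chi^k\varphi\rangle=\langle\varphi\otimes\chi^{\otimes k},M_1(t)\cdots M_k(t)\,\varphi\otimes\chi^{\otimes k}\rangle .
\]
Hence $\Tr\sigma e^{-t\Hq(Z)}\le\exp[-t(e_0+2\eta N/3)]$ for every separable $\sigma$.

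\emph{The test.} Let $\Pi$ be the spectral projection of $\Hq(Z)$ for $[0,e_0+\eta N/3]$. Markov's inequality gives $\Tr\sigma\Pi\le e^{-t\eta N/3}$. In the state $\rho$, the observable $\Hq(Z)$ has mean $e_0$ and, by Wick's formula, variance $2\Tr Z(S+\Sigma)Z(S-\Sigma)=O(N)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Previous work on random Gaussian states}

Random interferometer states with pure inputs were studied in \cite{SDGP07,FK19}. They are the states prepared in ideal Gaussian boson sampling. The entanglement entropy of a macroscopic subsystem was analysed in \cite{IEH23,Zha26}, and an ensemble of pure states with prescribed marginals in \cite{AHH24}. Such entropies measure the entanglement of a subsystem with its complement. They do not determine when the mixed state of two macroscopic subsystems is separable.

By conditioning on the input, our model includes every $\K(2N)$-invariant ensemble. One example is the shifted GOE ensemble of \cite{LNS24}, for which $\lambda_{\min}(L_{-1})\to0$ when no mode is discarded \cite[Theorem 4.2]{LNS24}. That ensemble lies exactly on the PPT threshold. Our results locate the thresholds, but do not compute probabilities at critical points such as this one.

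\section{Random interferometer states}\label{sec:model}

\subsection{Assumptions on the input}

From now on $\Sigma=\ii J_{2N}$, $P_\pm=(I\pm\Sigma)/2$ and $\gamma=\alpha+\beta\le1$. If $\gamma=1$, we assume that $n_A+n_B=N$. We use two hypotheses.
\begin{itemize}
\item[(H1)] We have $\sup_N\|V_N\|<\infty$. The joint moments of $(V_N,\Sigma)$ under the normalised trace converge to those of a pair $(v,\Sigma)$ in a von Neumann algebra with a faithful normal tracial state $\tau$.
\item[(H2)] There are no outliers: $\lambda_{\min}(V_N+b\Sigma)\to\min\operatorname{sp}(v+b\Sigma)$ for all $b\in\mathbb R$.
\end{itemize}
Both hold for tensor products of finitely many types of Gaussian states with positive limiting proportions.

\subsection{Tools from free probability}

We refer to \cite{MS17} for freeness with amalgamation and for operator-valued cumulants. Conditional expectations always preserve the trace.

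\begin{known}[{\cite[Section 4.2]{FSW21}}]\label{thm:B}
Let $W_1,W_2$ be independent $n\times n$ GOE matrices with off-diagonal variance $1/n$. Let $\mathbf Y_n$ be a fixed number of deterministic complex matrices of uniformly bounded norm. Let $s_1,s_2$ be free standard semicircular elements, free from $\M_n(\mathbb C)$. For every self-adjoint $*$-polynomial $q$ and every $\delta>0$, almost surely for large $n$,
\[
\operatorname{sp}q(W_1,W_2,\mathbf Y_n)\subset\operatorname{sp}q(s_1,s_2,\mathbf Y_n)+(-\delta,\delta).
\]
\end{known}

In this setting the difference of the normalised traces of the two polynomials tends to zero in probability, by ordinary asymptotic freeness \cite[Chapter 4]{MS17}. The next theorem extends Biane's subordination theorem \cite{Bia98}.

\begin{known}[\cite{Voi00}]\label{thm:C}
Let $x_1,x_2$ be self-adjoint elements of a tracial von Neumann algebra, free over a von Neumann subalgebra $\mathcal B$. Let $E_j$ be the conditional expectation onto $W^*(\mathcal B,x_j)$. For each $b\in\mathcal B$ with $\operatorname{Im}b>0$ there are $\omega_j(b)\in\mathcal B$ such that $E_j[(x_1+x_2-b)^{-1}]=(x_j-\omega_j(b))^{-1}$.
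\end{known}

\subsection{The free model}

Let $Q_A,Q_B$ be the coordinate projections onto the modes of $A$ and $B$, and put $P_A=O^\top Q_AO$ and $P_B=O^\top Q_BO$. Then $L_z(S_N)$ is unitarily equivalent to the compression of
\begin{equation}\label{eq:rotated}
V_N\otimes I_2-\Sigma P_A\otimes X_1-\Sigma P_B\otimes X_z
\end{equation}
to the range of $(P_A+P_B)\otimes I_2$. The random projections commute with $\Sigma$, so we work over the algebra $\mathcal D=\operatorname{span}(P_+,P_-)$. The conditional expectation onto it is $E(a)=2\tau(P_+a)P_++2\tau(P_-a)P_-$.

\begin{lemma}\label{lem:model}
Assume $\sup_N\|V_N\|<\infty$. In a tracial von Neumann algebra containing $\M_{2N}(\mathbb C)$ there are mutually orthogonal projections $p_A^N,p_B^N$ which commute with $\Sigma$, are jointly free from $\M_{2N}(\mathbb C)$ over $\mathcal D$, and satisfy $E(p_A^N)=n_A/N$ and $E(p_B^N)=n_B/N$. Moreover, for every self-adjoint polynomial $q$ with coefficients in $\M_2(\mathbb C)$:
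\begin{enumerate}
\item the normalised traces of $q(V_N,\Sigma,P_A,P_B)$ and $q(V_N,\Sigma,p_A^N,p_B^N)$ differ by a quantity tending to zero in probability;
\item if $q(V_N,\Sigma,p_A^N,p_B^N)\ge0$ for all large $N$, then for every $\delta>0$ we have $q(V_N,\Sigma,P_A,P_B)\ge-\delta$ with high probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $n=2N$ in Theorem~\ref{thm:B}, and put $\Phi(W)=P_+WP_++P_-WP_-$. Real matrices commuting with $J_{2N}$ form a copy of $\M_N(\mathbb C)$, in which $\K(2N)$ is the unitary group and $\Phi(W_1),\Phi(W_2)$ are independent GUE matrices. Thus $Y=\Phi(W_1)+J_{2N}\Phi(W_2)$ is a complex Ginibre matrix.

Let $Q$ stand for $Q_A$ or $Q_A+Q_B$. If $\gamma=1$ we use only $Q_A$, and take complementary projections for $B$. By unitary invariance, the range projections of the matrices $YQY^*$ have the joint law of $P_A$ and $P_A+P_B$. Almost surely, the nonzero eigenvalues of $YQY^*$ stay away from zero \cite[Theorem 5.11]{BS10}. So these projections eventually equal $h(YQY^*)$, where $h$ is a fixed continuous function with $h(0)=0$ which equals $1$ outside a small neighbourhood of zero.

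Now put $c=\Phi(s_1)+J_{2N}\Phi(s_2)$, and let $E_{\M}$ be the conditional expectation onto $\M=\M_{2N}(\mathbb C)$. From $E_{\M}(s_ibs_j)=\delta_{ij}\tau(b)$ we see that $c$ is an $\M$-valued circular element with
\[
E_{\M}(cbc^*)=E_{\M}(c^*bc)=E(b),\qquad E_{\M}(cbc)=0\qquad(b\in\M).
\]
In the formula for free cumulants of products, only one pairing contributes. For any choices $Q_1,\dots,Q_j$ of $Q$, the $\M$-valued cumulants are therefore
\[
\mathcal R_j(cQ_1c^*b_1,\dots,cQ_{j-1}c^*b_{j-1},cQ_jc^*)=E\big(Q_1E(b_1)Q_2\cdots E(b_{j-1})Q_j\big).
\]
They lie in $\mathcal D$ and depend on each $b_i$ only through $E(b_i)$. By the criterion of Nica, Shlyakhtenko and Speicher \cite[Section 3]{NSS02}, these two properties imply that the family $\{cQc^*\}$ is free from $\M$ over $\mathcal D$.

Taking $b_i=1$ shows that the $\mathcal D$-valued moments of $cQc^*$ are the scalar moments of the Marchenko--Pastur law with parameter $\tau(Q)<1$. Hence $h(cQc^*)$ is the range projection of $cQc^*$, and its expectation is $\tau(Q)$. These projections define $p_A^N\le p_A^N+p_B^N$.

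Claim (1) follows from asymptotic freeness by approximating $h$ with polynomials. For (2), let $\mathbf Y=(V_N,\Sigma,Q_A,Q_B)$. By Theorem~\ref{thm:B}, almost surely
\[
\limsup_N\|q'(W_1,W_2,\mathbf Y)\|\le\limsup_N\|q'(s_1,s_2,\mathbf Y)\|
\]
for all scalar polynomials $q'$. So $s_j\mapsto W_j$ defines a $*$-homomorphism between the $C^*$-algebras which these sequences generate modulo null sequences. It commutes with $h$ and preserves positivity of $2\times2$ matrices. This proves (2).
\end{proof}

Under (H1), the tuples $(V_N,\Sigma,p_A^N,p_B^N)$ converge in moments to a tuple $(v,\Sigma,p_A,p_B)$ in the amalgamated free product over $\mathcal D$, with $E(p_A)=\alpha$ and $E(p_B)=\beta$. Complex conjugation of matrices passes to the limit. It gives an antilinear automorphism $\vartheta$ which fixes $v,p_A,p_B$ and exchanges $P_+$ and $P_-$.

\section{The large number of modes limit}\label{sec:limit}

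The input enters the answer through one function of two real variables. Put
\[
\mathcal U=\{(x,y):v-xP_+-yP_->0\},\qquad g(x,y)=2\tau\big[P_+(v-xP_+-yP_-)^{-1}\big].
\]
By $\vartheta$, the set $\mathcal U$ is symmetric under exchange of $x$ and $y$. Let $\Omega$ be the set of Hermitian $2\times2$ matrices $\omega=xe+ye^\perp$, where $e$ is a rank one projection and $(x,y)\in\mathcal U$. For such $\omega$ define
\[
F=F(\omega)=\frac{e}{g(x,y)}+\frac{e^\perp}{g(y,x)},\qquad
T_z(\omega)=\begin{bmatrix}\omega-X_1+(1-\alpha)F&-\sqrt{\alpha\beta}\,F\\-\sqrt{\alpha\beta}\,F&\omega-X_z+(1-\beta)F\end{bmatrix}.
\]
Finally, let
\begin{equation}\label{eq:Lambda}
\Lambda(z)=\sup_{\omega\in\Omega}\lambda_{\min}\big(T_z(\omega)\big),\qquad\Lambda_k=\min_{z\in D_k}\Lambda(z).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}. Then $\lambda_{\min}(L_z(S_N))\to\Lambda(z)$ in probability, uniformly for $|z|\le1$. For real $z$, the supremum in \eqref{eq:Lambda} may be restricted to diagonal $\omega$. Moreover, with high probability:
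\begin{enumerate}
\item $\rho_N$ is PPT if $\Lambda(-1)>0$, and is not PPT if $\Lambda(-1)<0$;
\item for $2\le k\le\infty$, $\rho_N$ is $k$-extendable if $\Lambda_k>0$, and is not if $\Lambda_k<0$;
\item $\rho_N$ is far from separable if $\Lambda_\infty<0$.
\end{enumerate}
\end{theorem}

Adding noise $tI$ to the input adds $t$ to $\Lambda$. The least noise which makes the state $k$-extendable therefore tends to $\max(0,-\Lambda_k)$. As $t\ge0$ grows, the state passes through at most three phases. It is not PPT for $t<-\Lambda(-1)$, bound entangled for $-\Lambda(-1)<t<-\Lambda_\infty$, and separable for $t>-\Lambda_\infty$.

The proof needs one inequality, obtained by the usual argument on the free product Hilbert space.

\begin{lemma}\label{lem:free}
Let $y_1,y_2>0$ be free over a von Neumann subalgebra $\mathcal B$ of a tracial von Neumann algebra. If $0<\phi\in\mathcal B$ and $E_{\mathcal B}(y_j^{-1})\le\phi^{-1}$ for $j=1,2$, then $y_1+y_2\ge\phi$.
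\end{lemma}
\begin{proof}
After conjugating by $\phi^{-1/2}$ we may assume $\phi=1$. Let $\mathcal A_j=W^*(\mathcal B,y_j)$. The $L^2$ space of the algebra they generate is $L^2(\mathcal B)\oplus\mathcal H_1\oplus\mathcal H_2$, where $\mathcal H_j$ is spanned by the alternating centred words whose first letter is in $\mathcal A_j$. Let $\Pi_j$ be the projection onto $\mathcal H_j^\perp$.

Left multiplication by $\mathcal B$ preserves the three summands. A centred element of $\mathcal A_j$ maps $\mathcal H_j^\perp$ into $\mathcal H_j$. Hence $\Pi_jy_j^{-1}\Pi_j=E_{\mathcal B}(y_j^{-1})\Pi_j\le1$. This says $\|y_j^{-1/2}\Pi_j\|\le1$, that is, $y_j\ge\Pi_j$. Finally, $\Pi_1+\Pi_2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: preliminaries.} For $t\in\mathbb R$ put $\Theta=\omega+F-t$. By Schur complements, $T_z(\omega)\ge t$ if and only if
\begin{equation}\label{eq:cert}
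\Theta>X_1,\qquad\Theta>X_z,\qquad\alpha(\Theta-X_1)^{-1}+\beta(\Theta-X_z)^{-1}\le F^{-1}.
\end{equation}
Likewise, $T_z(\omega)>t$ if and only if all three inequalities are strict.

We tensor the limit algebra with $\M_2(\mathbb C)$ and keep the notation $v,p_A,p_B,E$. Then $v$ is free from $\{p_A,p_B\}$ over $\mathcal B=\mathcal D\otimes\M_2(\mathbb C)$. For a Hermitian $2\times2$ matrix $\omega$ let
\[
\widehat\omega=P_+\otimes\omega+P_-\otimes J_2\bar\omega J_2^\top\in\mathcal B .
\]
This map is real linear and preserves order and inverses. The operation $\omega\mapsto J_2\bar\omega J_2^\top$ exchanges the two eigenvalues of $\omega$. So $\widehat X_z=\Sigma\otimes X_z$, and for $\omega=xe+ye^\perp$,
\[
\widehat\omega=(xP_++yP_-)\otimes e+(yP_++xP_-)\otimes e^\perp .
\]
The symmetry $\vartheta$ gives $2\tau[P_-(v-xP_+-yP_-)^{-1}]=g(y,x)$. Hence $v>\widehat\omega$ exactly when $\omega\in\Omega$, and in that case
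\begin{equation}\label{eq:EG}
E\big[(v-\widehat\omega)^{-1}\big]=\widehat{F}^{\,-1}.
\end{equation}
Let $K=p_A\widehat X_1+p_B\widehat X_z$ and $p_0=1-p_A-p_B$. Let $\lambda(z)$ be the bottom of the spectrum of the compression of $v-K$ to the range of $p_A+p_B$. We show that $\lambda(z)=\Lambda(z)$.

\emph{Step 2: $\lambda(z)\ge\Lambda(z)$.} Suppose $T_z(\omega)>t$. Put $y_1=v-\widehat\omega$ and $y_2=\widehat\Theta-K+\ell p_0$. For large $\ell$ we have $y_2>0$, and $E(y_2^{-1})=\widehat G$, where
\begin{equation}\label{eq:G}
G=\alpha(\Theta-X_1)^{-1}+\beta(\Theta-X_z)^{-1}+(1-\gamma)(\Theta+\ell)^{-1}.
\end{equation}
By the strict form of \eqref{eq:cert}, $G<F^{-1}$ for large $\ell$. Lemma~\ref{lem:free} and \eqref{eq:EG} give $y_1+y_2\ge\widehat F$, that is,
\begin{equation}\label{eq:positive}
v-K+\ell p_0-t\ge0 .
\end{equation}
Compressing gives $\lambda(z)\ge t$.

\emph{Step 3: $\lambda(z)\le\Lambda(z)$.} Suppose $t<\lambda(z)$. Put $x_1=v$ and $x_2=\ell p_0-K-t$. For large $\ell$ we have $x_1+x_2>0$. Let $R=(x_1+x_2)^{-1}$, so that $E_j(R)>0$. Letting $b\to0$ in Theorem~\ref{thm:C} shows that the self-adjoint elements $\omega_j=x_j-E_j(R)^{-1}$ lie in $\mathcal B$. Moreover,
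\[
1=E(x_1R)+E(x_2R)=2+(\omega_1+\omega_2)E(R),
\]
so $\omega_1+\omega_2=-E(R)^{-1}$.

Consider the antilinear automorphism $a\otimes m\mapsto\vartheta(a)\otimes J_2\bar mJ_2^\top$. It preserves $\mathcal B$ and fixes $x_1$ and $x_2$, so it fixes $\omega_1$. Its self-adjoint fixed points in $\mathcal B$ are exactly the elements $\widehat\omega$. Thus $\omega_1=\widehat\omega$, and $\omega\in\Omega$ because $E_1(R)>0$. For real $z$, conjugation by $1\otimes X_1$ also fixes $x_1$ and $x_2$, so $\omega$ is diagonal.

By \eqref{eq:EG}, $E(R)=\widehat F^{-1}$. Therefore $\widehat\Theta-K+\ell p_0=x_2-\omega_2=E_2(R)^{-1}$ is positive and invertible, and its inverse has expectation $\widehat F^{-1}$. So $\Theta>X_1$, $\Theta>X_z$ and $G=F^{-1}$ in \eqref{eq:G}, where the last term is positive or absent. This gives \eqref{eq:cert}, and $\Lambda(z)\ge t$.

\emph{Step 4: back to matrices.} Suppose $T_z(\omega)>t$. By (H2), the matrices $V_N\otimes I-\widehat\omega$ are bounded below by a positive constant for large $N$. By (H1) and polynomial approximation, the analogue of $F(\omega)$ computed from $V_N$ tends to $F(\omega)$. The inequalities in Step 2 were strict. So \eqref{eq:positive} holds, with the same $\ell$, for $(V_N,\Sigma,p_A^N,p_B^N)$ and all large $N$. Lemma~\ref{lem:model}(2) and \eqref{eq:rotated} now give $\lambda_{\min}(L_z(S_N))\ge t-\delta$ with high probability, for every $\delta>0$.

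By Lemma~\ref{lem:model}(1), the empirical eigenvalue distribution of $L_z(S_N)$ converges in probability to the spectral distribution of the compression of $v-K$. The trace is faithful, so the support of this distribution starts at $\Lambda(z)$. For every $\delta>0$, a fixed positive fraction of the eigenvalues of $L_z(S_N)$ therefore lies below $\Lambda(z)+\delta$, with high probability.

This proves convergence at each $z$. Uniformity follows from the Lipschitz bound. Claims (1) and (2) follow from Theorem~\ref{thm:A} and Lemma~\ref{lem:disc}. If $\Lambda_\infty<0$, then by continuity $\Lambda(z)<0$ for some $|z|<1$. This $z$ lies in $D_k$ for some finite $k$, and Proposition~\ref{prop:far} gives (3).
\end{proof}

\begin{rem}\label{rem:H2}
Hypothesis \textup{(H2)} was used only to bound $V_N\otimes I-\widehat\omega$ from below. It is not needed for the upper bound on $\lambda_{\min}(L_z(S_N))$, for claim \textup{(3)}, or for lower bounds obtained from a matrix $\omega<0$.
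\end{rem}

\section{Entanglement of marginals of pure states}\label{sec:pure}

Up to an element of $\K(2N)$, a pure input has the form $V_N=\bigoplus_j\diag(e^{2r_j},e^{-2r_j})$. Assume that the $r_j$ are bounded uniformly in $j$ and $N$. Assume also that the empirical distribution of the numbers $\kappa_j=\tanh^2r_j$ tends to a probability measure $\mu\ne\delta_0$. Then (H1) holds. For $0\le s\le1$ and $u>0$ define
\[
\psi(s)=\int\frac{\kappa s}{1-\kappa s}\,\dd\mu(\kappa),\qquad
\zeta(u)=\frac{u^2(u+1-\alpha)(u+1-\beta)}{(1+u)^2(u+\alpha)(u+\beta)}<1,
\]
and put $\Gamma=\max_{u>0}\psi(\zeta(u))/u$.

\begin{theorem}\label{thm:pure}
Under these assumptions, the following hold with high probability. If $\Gamma>1$, then $\rho_N$ is separable. If $\Gamma<1$, then $\rho_N$ is not PPT and is far from separable.
\end{theorem}
\begin{proof}
In an eigenbasis of $\Sigma$, a squeezed mode has covariance matrix $\big[\begin{smallmatrix}\cosh2r&\sinh2r\\ \sinh2r&\cosh2r\end{smallmatrix}\big]$. Hence, on $\mathcal U$,
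\[
g(x,y)=\int\frac{1-y+\kappa(1+y)}{d_\kappa}\,\dd\mu,\qquad d_\kappa=(1-x)(1-y)-\kappa(1+x)(1+y)>0,
\]
and therefore
\begin{equation}\label{eq:pureg}
(1-x)g(x,y)=1+\int\frac{2\kappa(1+y)}{d_\kappa}\,\dd\mu .
\end{equation}

\emph{Step 1: a change of variables.} For $x,y<-1$ put $u=\psi\big(\frac{(1+x)(1+y)}{(1-x)(1-y)}\big)>0$. Then \eqref{eq:pureg} reads $g(x,y)=(1+x+2u)/(1-x^2)$. For $\omega<-I$ with eigenvalues $x,y$, let $H=\frac u{1+u}(\omega-I)(\omega+I)^{-1}$. Substitution gives
\[
2F^{-1}=(I-H)-u(I-H)^2H^{-1},\qquad\omega+F=(I+H)(I-H)^{-1}.
\]
Here $H>\frac u{1+u}I$ by definition, and then $F>0$ forces $H<I$. In this way the matrices $\omega<-I$ correspond exactly to the pairs $(u,H)$ with
\begin{equation}\label{eq:pairs}
u>0,\qquad\frac u{1+u}I<H<I,\qquad u=\psi\Big(\frac{u^2}{(1+u)^2\det H}\Big).
\end{equation}

Let $|z|=1$, so that $e_A=(I+X_1)/2$ and $e_B=(I+X_z)/2$ are rank one projections. For $X=2e-I$ with $e$ of rank one, the Sherman--Morrison formula gives
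\[
2(\omega+F-X)^{-1}=(I-H)+\frac{(I-H)e(I-H)}{\Tr He}.
\]
Since $\omega+F>I$, condition \eqref{eq:cert} with $t=0$ becomes
\begin{equation}\label{eq:purecert}
\frac{\alpha\,e_A}{\Tr He_A}+\frac{\beta\,e_B}{\Tr He_B}+uH^{-1}\le(1-\gamma)(I-H)^{-1}.
\end{equation}
Strict inequality here is equivalent to $T_z(\omega)>0$.

\emph{Step 2: the case $\Gamma>1$.} Choose $u$ with $\psi(\zeta(u))>u$. We always have
\begin{equation}\label{eq:small}
\psi\Big(\frac{u^2}{(1+u)^2}\Big)\le\frac{u^2}{1+2u}<u .
\end{equation}
In particular $\gamma<1$. For $0<\delta\le1-\gamma$, the strictly concave function
\[
\alpha\log\Tr He_A+\beta\log\Tr He_B+u\log\det H+\delta\log\det(I-H)
\]
has a unique maximiser $H_\delta$ in $\{0<H<I\}$, which is continuous in $\delta$. At $H_\delta$, the left side of \eqref{eq:purecert} equals $\delta(I-H_\delta)^{-1}$. Conjugating this equation by $H_\delta^{1/2}$ gives
\[
\alpha e_A'+\beta e_B'+uI=\delta H_\delta(I-H_\delta)^{-1}
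\]
for some rank one projections $e_A',e_B'$.

The eigenvalues $t_1,t_2\ge0$ of $\alpha e_A'+\beta e_B'$ majorise $(\alpha,\beta)$. The eigenvalues of $H_\delta$ are $(t_i+u)/(t_i+u+\delta)$, which exceed $u/(1+u)$. This expression is log-concave in $t_i$, so
\[
\det H_\delta\le\frac{(\alpha+u)(\beta+u)}{(\alpha+u+\delta)(\beta+u+\delta)} .
\]
At $\delta=1-\gamma$, the right side of the equation in \eqref{eq:pairs} is therefore at least $\psi(\zeta(u))>u$. As $\delta\to0$ we have $H_\delta\to I$, and by \eqref{eq:small} it falls below $u$. Hence $(u,H_\delta)$ satisfies \eqref{eq:pairs} for some $\delta<1-\gamma$, and then \eqref{eq:purecert} is strict.

For every $|z|=1$ we have found $\omega<0$ with $T_z(\omega)>0$. By Remark~\ref{rem:H2}, the Lipschitz bound and compactness, with high probability $L_z(S_N)\ge0$ on the unit circle. By concavity this holds on the disc, so $\rho_N$ is separable.

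\emph{Step 3: the case $\Gamma<1$.} By Remark~\ref{rem:H2}, it suffices to show that $\Lambda(-1)\ge0$ implies $\Gamma\ge1$. For each $\epsilon>0$, take $\omega=\diag(x,y)\in\Omega$ with $T_{-1}(\omega)\ge-\epsilon$, and write $F=\diag(F_1,F_2)$. Two diagonal entries of $T_{-1}(\omega)$ give
\begin{equation}\label{eq:entries}
x-1+(1-\alpha)F_1\ge-\epsilon,\qquad y-1+(1-\beta)F_2\ge-\epsilon .
\end{equation}
If $y\ge-1$, then $F_1\le1-x$ by \eqref{eq:pureg}, so $x\ge1-\epsilon/\alpha$. Likewise $x\ge-1$ implies $y\ge1-\epsilon/\beta$. For small $\epsilon$, either assumption thus leads to $v\ge1-\epsilon/\min(\alpha,\beta)$, which contradicts $\mu\ne\delta_0$. Hence $x,y<-1$.

The compression of an inverse dominates the inverse of the compression, so $F_1\le\|v\|-x$ and $F_2\le\|v\|-y$. With \eqref{eq:entries}, this bounds $x$ and $y$ from below. Since $(-\infty,-1]^2\subset\mathcal U$, a limit point as $\epsilon\to0$ is a diagonal $\omega\in\Omega$ with $T_{-1}(\omega)\ge0$. The argument above, with $\epsilon=0$, shows that $\omega<-I$.

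Now \eqref{eq:purecert} for $H=\diag(h_1,h_2)$ says that $h_1\ge\frac{u+\alpha}{u+1-\beta}$ and $h_2\ge\frac{u+\beta}{u+1-\alpha}$. By \eqref{eq:pairs}, $u\le\psi(\zeta(u))$, so $\Gamma\ge1$.
\end{proof}

If all modes have the same squeezing $r>0$, the condition $\Gamma>1$ becomes
\[
\tanh^2r>\inf_{u>0}\frac{(1+u)(u+\alpha)(u+\beta)}{u(u+1-\alpha)(u+1-\beta)} .
\]
Stronger squeezing thus favours separability. The numerator exceeds the denominator by $(2\gamma-1)(u^2+u)+\alpha\beta$. So a separable phase exists exactly when the two parties together hold less than half of the modes.

\section{Bound entanglement from squeezed and thermal light}\label{sec:mixed}

In this section no mode is discarded. Fix $0<f<1$ and $r>0$. The first $n_0=\lfloor fN\rfloor$ input modes are squeezed vacua with covariance $\diag(e^{2r},e^{-2r})$.

We work in an eigenbasis of $\Sigma$ whose last $N$ vectors are the conjugates of the first $N$. Then $\Sigma=I_N\oplus(-I_N)$ and $P_B=\pi_B\oplus\bar\pi_B$, where $\pi_B$ is a uniformly random projection of rank $n_B$ on $\mathbb C^N$. We put $\pi_A=I-\pi_B$.

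\subsection{Pure modes force entanglement}

The kernel of $S-\Sigma$ is central to the example of Werner and Wolf \cite{WW01}. We use it in a quantitative way.

\begin{prop}\label{prop:kernel}
Let the remaining input modes be in any Gaussian state with $\sup_N\|V_N\|<\infty$, and fix $\alpha_0>0$. With high probability, uniformly over all bipartitions of the $N$ output modes with $n_A,n_B\ge\alpha_0N$ and over $2\le k\le\infty$,
\begin{equation}\label{eq:violation}
\min_{z\in D_k}\lambda_{\min}(L_z(S_N))\le-\Big(1-\frac1k\Big)\bigg(\sqrt{1+\frac{f\,n_An_B}{2N^2}\tanh^22r}-1\bigg)+o(1).
\end{equation}
Across all these bipartitions, $\rho_N$ is not $2$-extendable and is far from separable, with the same constant $c$ in \eqref{eq:far}.
\end{prop}
\begin{proof}
For $w\in\mathbb C^{n_0}\subset\mathbb C^N$, the vectors
\[
\frac{(\cosh r\,w,\,-\sinh r\,w)}{\sqrt{\cosh2r}}\qquad\text{and}\qquad\frac{(-\sinh r\,w,\,\cosh r\,w)}{\sqrt{\cosh2r}}
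\]
lie in the kernels of $V_N-\Sigma$ and $V_N+\Sigma$, respectively. They define an isometry from $\mathbb C^{n_0}\oplus\mathbb C^{n_0}$ into the kernel of \eqref{eq:rotated} at $z=1$. For $z=\frac1k+(1-\frac1k)e^{\ii\theta}$, the compression of \eqref{eq:rotated} by this isometry is that of $\Sigma P_B\otimes(X_1-X_z)$. It is at most
\[
\Big(1-\frac1k\Big)\begin{bmatrix}(1-\cos\theta)I&\sin\theta\;\Xi\\ \sin\theta\;\Xi&(1-\cos\theta)I\end{bmatrix},
\]
where $\Xi$ is the top left $n_0\times n_0$ corner of $\frac12\tanh(2r)(\pi_B-\bar\pi_B)$. Suppose that $\Xi$ has $j$ singular values at least $s$, and choose $\theta=\arctan s$. Then $L_z(S_N)$ has $j$ eigenvalues at most $-(1-\frac1k)(\sqrt{1+s^2}-1)$.

An off-diagonal entry of $\pi_B$ has uniform phase and second absolute moment $n_An_B/(N(N^2-1))$. Hence the Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\frac1{n_0}\mathbb E\|\Xi\|_2^2=\frac{f\,n_An_B}{2N^2}\tanh^22r+o(1).
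\end{equation}
The quantity $\|\Xi\|_2$ is a $2$-Lipschitz function of the Haar unitary. It deviates from its mean by more than $\delta\sqrt N$ with probability at most $2e^{-c'\delta^2N^2}$ \cite[Theorem 5.17]{Mec19}. There are at most $2^N$ bipartitions. So, with high probability, \eqref{eq:HS} holds without the expectation for all of them.

The bound $\|\Xi\|^2\ge\|\Xi\|_2^2/n_0$ now gives \eqref{eq:violation}. Choose $s>0$, depending only on $f,r,\alpha_0$, such that $\|\Xi\|_2^2\ge2s^2n_0$ for all these bipartitions. Since $\|\Xi\|\le1$, at least $s^2n_0$ singular values are at least $s$. Proposition~\ref{prop:far} applies with $k=2$.
\end{proof}

\subsection{The threshold for a fixed bipartition}

From now on the remaining input modes are thermal, with covariance $\nu I_2$ and $\nu>1$. Put $a=(\nu-1)/(\nu+1)$ and $\kappa=\tanh^2r$. For $f<\min(\alpha,\beta)$ define
\[
\kappa_c=\max_{0\le u\le\min(\alpha,\beta)-f}\frac{u(\alpha-f-u)(\beta-f-u)}{(f+u)(\alpha+u)(\beta+u)}>0,
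\]
and put $\kappa_c=0$ otherwise.

\begin{theorem}\label{thm:mixed}
Let $\alpha+\beta=1$. With high probability, $\rho_N$ is not $2$-extendable on either side and is far from separable. With high probability it is PPT if $\kappa<a^2\kappa_c$, and it is not PPT if $\kappa>a^2\kappa_c$.

If $\kappa<a^2\kappa_c$, there is also an $\epsilon>0$, independent of $N$, such that with high probability every quantum covariance matrix $S'$ with $\|S'-S_N\|\le\epsilon$ defines a Gaussian state which is PPT, not $2$-extendable and far from separable.
\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{prop:kernel}. The input satisfies (H1) and (H2), so we must find the sign of $\Lambda(-1)$. For $\omega=\diag(x,y)$, the matrix $T_{-1}(\omega)$ is the direct sum of
\begin{equation}\label{eq:blocks}
\begin{bmatrix}x-1+\beta F_1&-\sqrt{\alpha\beta}F_1\\-\sqrt{\alpha\beta}F_1&x+1+\alpha F_1\end{bmatrix}\quad\text{and}\quad
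\begin{bmatrix}y+1+\beta F_2&-\sqrt{\alpha\beta}F_2\\-\sqrt{\alpha\beta}F_2&y-1+\alpha F_2\end{bmatrix}.
\end{equation}
Suppose $|x|,|y|<1$. Computing determinants, these blocks are positive semidefinite exactly when
\[
(1-x^2)g(x,y)\le1+x-2\alpha,\qquad(1-y^2)g(y,x)\le1+y-2\beta .
\]
Put $\xi=\frac{1+x}{1-x}$ and $\eta=\frac{1+y}{1-y}$. Then $(x,y)\in\mathcal U$ means $\kappa\xi\eta<1$, and we define $u>0$ by $\kappa\xi\eta=u/(f+u)$. A thermal mode contributes $1/(\nu-x)$ to $g$. Together with \eqref{eq:pureg} for the squeezed modes, this gives
\begin{equation}\label{eq:mixedg}
(1-x^2)g(x,y)=1+x+2u-2(1-f)\frac{a\xi}{1+a\xi}.
\end{equation}
So $T_{-1}(\omega)\ge0$ is equivalent to
\begin{equation}\label{eq:mixedcert}
a\xi(\beta-f-u)\ge\alpha+u,\qquad a\eta(\alpha-f-u)\ge\beta+u,
\end{equation}
and $T_{-1}(\omega)>0$ is equivalent to the strict inequalities. For a given $u$, the only constraint on $\xi,\eta>0$ is the value of their product. Hence \eqref{eq:mixedcert} has a solution if and only if $\kappa\le a^2\kappa_c$, and a strict solution if and only if $\kappa<a^2\kappa_c$. In the latter case $\Lambda(-1)>0$.

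Conversely, suppose $\Lambda(-1)\ge0$. Take points $(x,y)\in\mathcal U$ at which both blocks in \eqref{eq:blocks} are at least $-\delta$, with $\delta\to0$. Testing on the vector $(\sqrt\alpha,\sqrt\beta)$ gives $x\ge\alpha-\beta-\delta$ and $y\ge\beta-\alpha-\delta$. So $x$ and $y$ stay above and away from $-1$. Then $d_\kappa>0$ gives $(1-x)(1-y)>0$, and since $v\not\ge1$ we get $x,y<1$. As $\kappa\xi\eta<1$, both also stay away from $1$.

The first diagonal entry in \eqref{eq:blocks} now bounds $F_1$ from below, so $u$ is bounded by \eqref{eq:mixedg}. A limit point solves \eqref{eq:mixedcert}, whence $\kappa\le a^2\kappa_c$. Thus $\Lambda(-1)<0$ when $\kappa>a^2\kappa_c$.

For the last claim, note that replacing $S_N$ by $S'$ moves each eigenvalue of each $L_z$ by at most $\epsilon$. All the spectral bounds above have margins independent of $N$.
\end{proof}

For example, take $\alpha=\beta=1/2$ and $f=1/10$. Then $\kappa_c\approx0.138$, and the bound entangled phase is approximately $0<\tanh r<0.372\,a$. It grows with the temperature, while the violation \eqref{eq:violation} does not depend on the temperature.

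\subsection{All bipartitions at once}

\begin{theorem}\label{thm:allcuts}
Let $0<f<\alpha_0\le1/2$. There is a constant $\delta=\delta(f,\alpha_0)>0$ with the following property. If $\nu>1$ and $0<\sinh2r\le2a\delta$, then with high probability $\rho_N$ is PPT, not $2$-extendable and far from separable across every bipartition of the $N$ modes with $n_A,n_B\ge\alpha_0N$.
\end{theorem}

By Theorem~\ref{thm:mixed}, the condition $f<\alpha_0$ cannot be weakened.

\begin{proof}
In view of Proposition~\ref{prop:kernel}, only the PPT property needs proof. Let $Q$ be the projection of $\mathbb C^N$ onto $\mathbb C^{n_0}$. We start with a standard net argument.

For a fixed unit vector $w$, the variable $\|\pi_Bw\|^2$ has the law of the $n_B$-th smallest of $N-1$ independent uniform variables on $[0,1]$. For $\delta<1/4$, it is below $4\delta$ with probability at most $2^N(4\delta)^{\alpha_0N}$. The unit sphere of $\mathbb C^{n_0}$ has a $\sqrt\delta$-net with at most $(9/\delta)^{fN}$ points. Since $f<\alpha_0$, we can fix $\delta$ so small that $4^N(4\delta)^{\alpha_0N}(9/\delta)^{fN}\to0$. With high probability, all the bipartitions considered then satisfy
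\[
Q\pi_AQ\ge\delta Q,\qquad Q\pi_BQ\ge\delta Q .
\]

Put $C=\cosh(2r)Q+\nu Q^\perp$. The PPT condition is the positivity of
\[
V_N-\Sigma P_A+\Sigma P_B=\begin{bmatrix}C-I+2\pi_B&\sinh(2r)Q\\ \sinh(2r)Q&C-I+2\bar\pi_A\end{bmatrix}.
\]
For every $w\in\mathbb C^N$, the Cauchy--Schwarz inequality gives
\[
\delta\|Qw\|^2\le\big(\|\pi_Bw\|+\|Q^\perp w\|\big)^2\le\frac1{2a}\big(2\|\pi_Bw\|^2+(\nu-1)\|Q^\perp w\|^2\big).
\]
The same holds for $\bar\pi_A$. Both diagonal blocks are therefore at least $2a\delta Q$, and the matrix is positive when $\sinh2r\le2a\delta$.
\end{proof}

A multipartite state is \emph{biseparable} if it is a mixture of states, each separable across some bipartition of the parties. It was recently shown that a Gaussian state which is entangled across every such bipartition is not biseparable \cite{YWD26,SvL26}. For our states the distance to this set is asymptotically maximal.

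\begin{cor}
Under the assumptions of Theorem~\ref{thm:allcuts}, divide the modes among a fixed number of parties, each holding at least $\alpha_0N$ modes. With high probability, $\rho_N$ is PPT across every bipartition of the parties, and its trace norm distance to the biseparable states is $2-o(1)$.
\end{cor}
\begin{proof}
Let $\Pi_j$ be the projections from \eqref{eq:far} for the finitely many bipartitions. Let $\Pi$ be the spectral projection of $\sum_j(I-\Pi_j)$ for $[0,N^{-1/2}]$. Markov's inequality gives $\Tr\rho_N\Pi\to1$. We also have $\|\Pi(I-\Pi_j)\|\le N^{-1/4}$. So, if $\sigma$ is separable across the $j$-th bipartition,
\[
(\Tr\sigma\Pi)^{1/2}\le(\Tr\sigma\Pi_j)^{1/2}+N^{-1/4}\le e^{-cN/2}+N^{-1/4}.
\]
By linearity, $\Tr\sigma\Pi\to0$ uniformly over biseparable $\sigma$.
\end{proof}

\begin{thebibliography}{MWJZ19}

\bibitem[AHH+24]{AHH24} E.~Aurell, L.~Hackl, P.~Horodecki, R.~H. Jonsson, M.~Kieburg. Random pure Gaussian states and Hawking radiation. arXiv:2311.10562.

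\bibitem[ASY14]{ASY14} G.~Aubrun, S.~J. Szarek, D.~Ye. Entanglement thresholds for random induced states. \emph{Comm. Pure Appl. Math.} 67 (2014), 129--171.

\bibitem[Aub12]{Aub12} G.~Aubrun. Partial transposition of random states and non-centered semicircular distributions. \emph{Random Matrices Theory Appl.} 1 (2012), 1250001.

\bibitem[Bia98]{Bia98} P.~Biane. Processes with free increments. \emph{Math. Z.} 227 (1998), 143--174.

\bibitem[BS10]{BS10} Z.~Bai, J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem[DSH+11]{DSH11} J.~DiGuglielmo, A.~Samblowski, B.~Hage, C.~Pineda, J.~Eisert, R.~Schnabel. Experimental unconditional preparation and detection of a continuous bound entangled state of light. \emph{Phys. Rev. Lett.} 107 (2011), 240503.

\bibitem[FK19]{FK19} M.~Fukuda, R.~K\"onig. Typical entanglement for Gaussian states. \emph{J. Math. Phys.} 60 (2019), 112203.

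\bibitem[FKPT14]{FKPT14} D.~Farenick, A.~S. Kavruk, V.~I. Paulsen, I.~G. Todorov. Operator systems from discrete groups. \emph{Comm. Math. Phys.} 329 (2014), 207--238.

\bibitem[FSW21]{FSW21} Z.~Fan, Y.~Sun, Z.~Wang. Principal components in linear mixed models with general bulk. \emph{Ann. Statist.} 49 (2021), 1489--1513. arXiv:1903.09592.

\bibitem[IEH+23]{IEH23} J.~T. Iosue, A.~Ehrenberg, D.~Hangleiter, A.~Deshpande, A.~V. Gorshkov. Page curves and typical entanglement in linear optics. \emph{Quantum} 7 (2023), 1017.

\bibitem[Kav12]{Kav12} A.~S. Kavruk. The weak expectation property and Riesz interpolation. arXiv:1201.5414.

\bibitem[Leh99]{Leh99} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999), 453--486.

\bibitem[LKAW19]{LKAW19} L.~Lami, S.~Khatri, G.~Adesso, M.~M. Wilde. Extendibility of bosonic Gaussian states. \emph{Phys. Rev. Lett.} 123 (2019), 050501.

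\bibitem[LNS24]{LNS24} L.~Lepp\"aj\"arvi, I.~Nechita, R.~Sengupta. Generating random Gaussian states. arXiv:2401.13435.

\bibitem[LSA18]{LSA18} L.~Lami, A.~Serafini, G.~Adesso. Gaussian entanglement revisited. \emph{New J. Phys.} 20 (2018), 023030.

\bibitem[Mec19]{Mec19} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem[MS17]{MS17} J.~A. Mingo, R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem[MWJZ19]{MWJZ19} S.~Ma, M.~J. Woolley, X.~Jia, J.~Zhang. Preparation of bipartite bound entangled Gaussian states in quantum optics. \emph{Phys. Rev. A} 100 (2019), 022309.

\bibitem[NSS02]{NSS02} A.~Nica, D.~Shlyakhtenko, R.~Speicher. Operator-valued distributions. I. Characterizations of freeness. \emph{Int. Math. Res. Not.} 2002, no.~29, 1509--1538.

\bibitem[SDGP07]{SDGP07} A.~Serafini, O.~C.~O. Dahlsten, D.~Gross, M.~B. Plenio. Canonical and micro-canonical typical entanglement of continuous variable systems. \emph{J. Phys. A} 40 (2007), 9551--9576.

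\bibitem[Sim00]{Sim00} R.~Simon. Peres--Horodecki separability criterion for continuous variable systems. \emph{Phys. Rev. Lett.} 84 (2000), 2726--2729.

\bibitem[SvL26]{SvL26} E.~Shchukin, P.~van Loock. Separability rigidity of Gaussian states under positive domination. arXiv:2609.36336.

\bibitem[Voi00]{Voi00} D.~Voiculescu. The coalgebra of the free difference quotient and free probability. \emph{Int. Math. Res. Not.} 2000, no.~2, 79--106.

\bibitem[WW01]{WW01} R.~F. Werner, M.~M. Wolf. Bound entangled Gaussian states. \emph{Phys. Rev. Lett.} 86 (2001), 3658--3661.

\bibitem[YWD+26]{YWD26} Y.~Yang, Y.~Wang, C.~Du, S.~Zhang, Z.~Qin, R.~Li, W.~Li, H.~Zhang, Z.~Xiao. Full inseparability and genuine multipartite entanglement coincide for finite-mode Gaussian states. arXiv:2609.10984.

\bibitem[Zha26]{Zha26} H.~Zhao. Weak typicality of von Neumann entanglement entropy in Gaussian boson sampling. arXiv:2608.17274.

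\end{thebibliography}
\end{document}
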